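# Input-Output History Feedback Controllers by a Single Dimension Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic controller can run over leveled homomorphic encryption indefinitely if its state is replaced by a finite record of past signals. Teranishi, Sadamoto, and Kogiso showed that every discrete-time linear time-invariant controller admits this replacement. The two controllers agree once the record has been filled by the original one, and they agree from the start if the initial state and the record are zero. This paper proves that theorem by one dimension count. The proof needs no observability reduction, matrix inverse, pole placement, Cayley–Hamilton theorem, or solution formula for the state equation. The same count identifies the shortest possible record, and a comparison of coefficients then recovers the explicit gain of the original paper. Separately, we show that the quantization error bound accompanying the theorem fails as printed, and we prove a corrected bound for noise-free stable loops without overflow.

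**Index Terms.** Encrypted control, controller representation, state elimination.

## I. Introduction

Encrypted control lets a remote server evaluate a control law without seeing the signals or the parameters [2]. A leveled homomorphic scheme supports only a bounded number of successive multiplications, whereas a dynamic controller multiplies its state by a matrix at every step. One remedy converts that matrix to integers [3].

Another remedy, due to Teranishi, Sadamoto, and Kogiso [1], removes the state. Their *input-output history feedback controller* (IOHFC) computes the control input from finitely many recent signals, all of which can be freshly encrypted. The method rests on [1, Theorem 1], which says that every linear time-invariant controller has such a form.

### A. Problem of eliminating the controller state

Passing from a state-space model to an autoregressive one is classical, and three proofs are in common use.

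The proof in [1] first passes to an observable realization. It stacks the solution of the state equation into block Toeplitz form, recovers an old state with a left inverse of the observability matrix, and propagates that state forward. The left-inverse argument also appears in [4, Lemma 10].

Lee, Lee, Kim, and Shim [5, Lemma 1] use a deadbeat observer, as is done in system identification [6], [7]. Their calculation is short. However, it needs an observable realization and the theorem that output injection can make the state matrix nilpotent.

The third proof cancels the old state using the characteristic polynomial of the state matrix; see [7, Section II-B] and [8, Proposition 17]. This is the simplest earlier proof we know, since it does not need observability. It does need the Cayley–Hamilton theorem, or the adjugate identity for polynomial matrices, followed by a calculation of the remaining terms.

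### B. Contribution

This paper proves [1, Theorem 1] without computing with the controller matrices. A control input that is not a linear combination of the recorded signals reveals a new direction of the initial state. If the state has dimension $p$, this can happen at most $p$ times. The first time it fails to happen, we have an IOHFC. Table I compares this argument with the earlier ones.

**Table I. Ingredients of the existence proofs**

| Proof | Observable realization | Result relied on | Calculation |
|---|---|---|---|
| Left inverse [1] | Needed | Observability rank criterion | Stack, invert, substitute |
| Deadbeat observer [5] | Needed | Pole placement | Unroll the observer |
| Characteristic polynomial [7], [8] | Not needed | Cayley–Hamilton theorem | Expand and cancel |
| Section III | Not needed | A larger subspace has larger dimension | None |

The counting principle is not new. Rank increments define the lag of a linear system in the work of Willems [9] and of Camlibel and Rapisarda [10]. Counts of transcendence degree or of rank yield input-output equations for nonlinear systems in the work of Sontag [11] and of Conte, Moog, and Perdon [12]. These are the closest antecedents of our argument, although none of their results is invoked. Our contribution is to apply the count directly to the signals, for all channels at once, so that it constitutes the whole existence proof.

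### C. Outline

Section II fixes the setting. Section III proves the theorem and recovers the gain of [1]. Section IV, on which the theorem does not depend, corrects the error bound of [1]. Section V works through an example, and Section VI concludes.

## II. Preliminaries

### A. Notation

We follow the notation of [1], and theorem numbers refer to its arXiv version. The symbol $\operatorname{col}$ stacks vectors or matrices vertically, and $[a_k]_{t_2}^{t_1}:=\operatorname{col}(a_{t_1},\dots,a_{t_2})$. We write $\|\cdot\|$ for the Euclidean norm and its induced norm. The Moore–Penrose inverse of $V$ is $V^+$, and it satisfies $VV^+V=V$.

### B. Controller and history data

The plant is

$$
x_{t+1}=A_px_t+B_pu_t+w_t,\qquad y_t=C_px_t+v_t, \tag{1}
$$

where $w$ and $v$ are noises. The controller is

$$
z_{t+1}=Az_t+By_t+Er_t,\qquad u_t=Cz_t+Dy_t+Fr_t, \tag{2}
$$

with state $z_t\in\mathbb R^p$, $p\ge1$, measurement $y_t\in\mathbb R^\ell$, reference $r_t\in\mathbb R^q$, and control input $u_t\in\mathbb R^m$. Its matrices are arbitrary.

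An IOHFC of length $L\ge 1$ is a law

$$
u_t=Kd_t,\qquad d_t:=\operatorname{col}\bigl([r_k]_t^{t-L},\,[y_k]_t^{t-L},\,[u_k]_{t-1}^{t-L}\bigr), \tag{3}
$$

with a constant gain $K$. We call $K$ *exact* if (3) holds whenever the signals obey (2) at times $t-L,\dots,t$.

## III. Input-Output History Feedback Controller

### A. Existence

The next two paragraphs are the complete proof of the theorem stated after them.

Run (2) at times $0,\dots,p$, and regard the entries of $z_0,r_0,y_0,\dots,r_p,y_p$ as independent variables. Each entry of $u_k$ is then a linear form in $z_0$ and the $r_i,y_i$ with $i\le k$. Let $W_j$ be the span of the entries of all the $r_i,y_i$ and of $u_0,\dots,u_{j-1}$. Since $W_0$ has codimension $p$ in the space of all linear forms, the $p+1$ inclusions

$$
W_0\subseteq W_1\subseteq\dots\subseteq W_{p+1}
$$

cannot all be strict. Let $\nu\le p$ be the first index with $W_\nu=W_{\nu+1}$. Then there are constant matrices $G_i,M_i,N_i$ such that

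$$
u_\nu=\sum_{i=0}^{\nu-1}G_iu_i+\sum_{i=0}^{\nu}(M_ir_i+N_iy_i). \tag{4}
$$

No $r_i$ or $y_i$ with $i>\nu$ appears, because these variables occur in none of $u_0,\dots,u_\nu$.

As $z_0$ is arbitrary and (2) is time invariant, (4) remains true when all signals are shifted in time. Padding its coefficients with zeros therefore gives an exact gain of every length $L\ge\nu$, so (3) holds for $t\ge L$. If $z_0=0$, set $z,r,y,u$ to zero at negative times. Then (2) holds at every integer time, so (3) holds for $t\ge0$. ∎

**Theorem 1** (cf. [1, Theorem 1]). *For every controller (2) and every $L\ge p$, there is an exact gain $K$ of length $L$. In particular, for all $z_0$, $r$, and $y$, the control input of (2) satisfies $u_t=Kd_t$ for all $t\ge L$. If $z_0=0$ and the history before time $0$ is zero, this holds for all $t\ge0$.*

The law (3) determines each $u_t$ from $r$, $y$, and earlier inputs. Hence the IOHFC generates the same inputs as (2) when it is started from the same history. This is also true in closed loop with (1), where the inputs affect $y_t$ only through $u_0,\dots,u_{t-1}$.

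*Remark 1.* As in [1], the first $L$ inputs in the history must come from (2) when $z_0$ is arbitrary. For instance, if $r=y=0$, no IOHFC started from a zero history reproduces $z_{t+1}=z_t$, $u_t=z_t$, $z_0=1$. In [1], the second assertion assumes $z_t=0$ for $t\le0$. Exactness covers every past that obeys (2), including the zero history used in the implementation there.

*Remark 2.* No exact gain has length less than $\nu$. Indeed, an exact gain of length $L<\nu$ would put the entries of $u_L$ in $W_L$, contrary to the choice of $\nu$. The number $\nu$ is the lag of (2) in the sense of [10].

### B. Explicit gain

The gain of [1] is written in terms of the matrices

$$
V_L:=\operatorname{col}(C,CA,\dots,CA^{L-1}),
$$

$$
R_L:=[A^{L-1}B\ \cdots\ B],\qquad S_L:=[A^{L-1}E\ \cdots\ E],
$$

and two block lower triangular matrices $H_L$ and $J_L$ with $L$ block rows and columns. The $(i,j)$ block of $H_L$ is $D$ for $i=j$ and $CA^{i-j-1}B$ for $i>j$. The matrix $J_L$ is defined likewise with $(E,F)$ in place of $(B,D)$.

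These matrices played no part in Theorem 1. We introduce them to confirm that the particular gain encrypted in [1] is covered as well.

**Proposition 1.** *The exact gains of length $L$ are precisely the matrices*

$$
K=\bigl[\,CS_L-GJ_L\quad F\quad CR_L-GH_L\quad D\quad G\,\bigr]\quad\text{with}\quad GV_L=CA^L. \tag{5}
$$

*For $L\ge p$, one may take $G=CA^LV_L^+$, whether or not $(A,C)$ is observable. This choice gives the gain of [1].*

*Proof.* The coefficients are compared in Appendix A. ∎

## IV. Analysis of Quantization Effects

Encryption rounds both the gain and the data. Theorem 2 of [1] gives a stability condition for the rounded gain, which we do not revisit. Theorem 3 of [1] bounds the resulting output error, and its constants need a correction.

Let $w=v=0$, and assume that no plaintext overflows. As in [1], collect the plant state and the histories in

$$
\mathsf x_t:=\operatorname{col}\bigl([r_k]_{t-1}^{t-L},\,0_q,\,[x_k]_t^{t-L},\,[u_k]_{t-1}^{t-L}\bigr).
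$$

Updating the plant and shifting the histories gives a linear system

$$
\mathsf x_{t+1}=\mathsf A\mathsf x_t+\mathsf Bu_t+\mathsf Er_t,\qquad d_t=\mathsf C_1\mathsf x_t+\mathsf Fr_t,\qquad y_t=\mathsf C_2\mathsf x_t,
$$

in which $\mathsf C_2\mathsf B=C_pB_p$. Primes denote the signals of the quantized loop. Its input is $u'_t=\bar K(d'_t+\delta_t)$, where $\bar K=K+\tilde K$ is the rounded gain and $\delta_t$ is the rounding error of the data. The rounding steps of the gain and the data are $\Delta_K$ and $\Delta_d$.

Every term of the bound in [1, Theorem 3] vanishes when $\mathsf C_2\mathsf B=0$, but the error need not vanish. Take the controllable and observable plant

$$
A_p=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B_p=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_p=\begin{bmatrix}1&0\end{bmatrix},
$$

for which $y_{t+2}=u_t$ and $C_pB_p=0$. Take the controller $z_{t+1}=r_t$, $u_t=z_t$, whose IOHFC of length one is $u_t=r_{t-1}$. The closed-loop matrix is nilpotent. Choose $\Delta_K=1/N$ with $N$ a large integer, so that $\bar K=K$ and the smallness condition on $\Delta_K$ in [1] holds.

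Start from $\mathsf x_0=0$ with $r_t=\Delta_d/4$ for $t\ge0$. The reference rounds to zero, so $y'_3=0$, whereas $y_3=\Delta_d/4$. The printed bound is zero and is therefore violated. Estimating $\mathsf C_2$ and $\mathsf B$ separately gives a valid bound of the same form.

**Proposition 2.** *In the setting above, let both loops start from $\mathsf x_0$, and let $\|r_t\|\le B_r$ and $\|\delta_t\|\le\eta_d$ for $t\ge0$. Suppose that $c\ge1$ and $\gamma\in(0,1)$ satisfy*

$$
\|(\mathsf A+\mathsf BK\mathsf C_1)^k\|\le c\gamma^k,\qquad \|(\mathsf A+\mathsf B\bar K\mathsf C_1)^k\|\le c\gamma^k\qquad(k\ge0).
$$

*Then*

$$
\sup_{t>0}\|y_t-y'_t\|\le\theta_1c^2\tau\gamma^{\tau-1}+\frac{\theta_2c^2}{(1-\gamma)^2}+\frac{\theta_3c}{1-\gamma},
$$

*where $\tau=\lfloor1/(1-\gamma)\rfloor$ and*

$$
\begin{aligned}
\theta_1&=\|\mathsf C_2\|\,\|\mathsf B\tilde K\mathsf C_1\|\,\|\mathsf x_0\|,\\
\theta_2&=\|\mathsf C_2\|\,\|\mathsf B\tilde K\mathsf C_1\|\,\|\mathsf E+\mathsf BK\mathsf F\|\,B_r,\\
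\theta_3&=\|\mathsf C_2\|\,\|\mathsf B\|\,\bigl(\|\tilde K\mathsf F\|B_r+\|\bar K\|\eta_d\bigr).
\end{aligned}
$$

*Proof.* The error recursion is estimated in Appendix B. ∎

## V. Numerical Example

The PI controller for the quadruple-tank process in [1] has $A=E=-B=I_2$, $C=\operatorname{diag}(0.1,\,0.0675)$, and $F=-D=\operatorname{diag}(3,\,2.7)$. Put $e_t=r_t-y_t$. Since $C$ is invertible, $u_0$ already reveals both directions of $z_0$. Hence $\nu=1$, and (4) is the familiar velocity form

$$
u_t=u_{t-1}+Fe_t+(C-F)e_{t-1}.
$$

For $L=2$, the Moore–Penrose choice in Proposition 1 is $G=[\tfrac12I_2\ \ \tfrac12I_2]$, which gives

$$
u_t=\tfrac12(u_{t-1}+u_{t-2})+Fe_t+\bigl(C-\tfrac12F\bigr)e_{t-1}+\tfrac12(C-F)e_{t-2}.
$$

The last two coefficients are $\operatorname{diag}(-1.4,\,-1.2825)$ and $\operatorname{diag}(-1.45,\,-1.31625)$. They agree with the gain reported in [1] to its printed precision.

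## VI. Conclusion

A linear time-invariant controller with $p$ states has an IOHFC of length $p$ because a subspace of codimension $p$ cannot be enlarged $p+1$ times. This fact, together with causality and time invariance, proves the representation theorem of [1] and locates the shortest history. The controller matrices are needed only to write a gain down.

The count does not distinguish among exact gains, which may respond differently to rounding. Choosing $G$ in (5) to reduce the bound of Proposition 2 is a natural next step.

## Appendix

### A. Proof of Proposition 1

Write $\mathbf r=[r_k]_{L-1}^0$ and $\mathbf y=[y_k]_{L-1}^0$. Iterating (2) gives

$$
\begin{aligned}
[u_k]_{L-1}^0&=V_Lz_0+J_L\mathbf r+H_L\mathbf y,\\
u_L&=CA^Lz_0+CS_L\mathbf r+Fr_L+CR_L\mathbf y+Dy_L.
\end{aligned}
$$

By time invariance, $K$ is exact if and only if $u_L=Kd_L$ holds identically in $z_0,\mathbf r,r_L,\mathbf y,y_L$. Let $G$ be the last block of $K$. The coefficients of $z_0$ agree exactly when $GV_L=CA^L$. The coefficients of the other four variables agree exactly when the other four blocks are as in (5).

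For $L\ge p$, Theorem 1 therefore provides some $G$ with $GV_L=CA^L$. It follows that

$$
(CA^LV_L^+)V_L=GV_LV_L^+V_L=GV_L=CA^L,
$$

so $CA^LV_L^+$ is an admissible choice. ∎

### B. Proof of Proposition 2

The difference $\varepsilon_t=\mathsf x'_t-\mathsf x_t$ satisfies $\varepsilon_0=0$ and

$$
\varepsilon_{t+1}=(\mathsf A+\mathsf B\bar K\mathsf C_1)\varepsilon_t+\mathsf B\tilde K\mathsf C_1\mathsf x_t+\mathsf B(\tilde K\mathsf Fr_t+\bar K\delta_t).
$$

The unquantized state obeys

$$
\|\mathsf x_k\|\le c\gamma^k\|\mathsf x_0\|+\frac{c\,\|\mathsf E+\mathsf BK\mathsf F\|B_r}{1-\gamma}.
$$

Since $y'_t-y_t=\mathsf C_2\varepsilon_t$, we obtain

$$
\begin{aligned}
\|y'_t-y_t\|&\le\sum_{k=0}^{t-1}c\gamma^{t-1-k}\Bigl(\theta_1c\gamma^k+\frac{\theta_2c}{1-\gamma}+\theta_3\Bigr)\\
&\le\theta_1c^2t\gamma^{t-1}+\frac{\theta_2c^2}{(1-\gamma)^2}+\frac{\theta_3c}{1-\gamma}.
\end{aligned}
$$

Finally, $(t+1)\gamma^t\ge t\gamma^{t-1}$ if and only if $t+1\le1/(1-\gamma)$. Thus $t\gamma^{t-1}$ attains its maximum over the positive integers at $t=\tau$. ∎
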